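\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newdefinition{assumption}{Assumption}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\boldsymbol 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Sharp order of the asymmetry margin of fixed-gain linear distributed optimization on rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On undirected networks, a proportional-integral (PI) law with unit gains solves the optimal output consensus problem for all smooth strongly convex costs. We determine how much link asymmetry such a law can tolerate. Consider a ring of $N$ agents whose two directions have weights $(1\pm\delta)/2$, and costs in dimension at least four with $w$-Lipschitz gradients and arbitrarily small strong convexity constants. Take any finite-order linear time-invariant protocol with fixed gains that treats all agents and coordinates alike and accesses the network only through its Laplacian. We prove that convergence for all such costs forces $\min\{w,1\}\le C(N^{-2}+\delta^{-2}N^{-4})$, where $C$ depends only on the protocol. A second-order protocol attains this bound up to the constant. For fixed $w$, the best tolerable asymmetry is therefore of order $N^{-2}$, and the PI law achieves this order. If $w$ is unrestricted, no protocol in the class tolerates any $\delta>0$ once $N$ is large. Two examples illustrate the constants and the role of heterogeneous costs.
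\end{abstract}
\end{frontmatter}

\section{Introduction}\label{int}

In distributed optimization, the agents of a network minimize a sum of private costs by talking to their neighbors \cite{yang}. A control law is most useful when its gains can be fixed before the network and the costs are known. Li, Yu, Li and Xie \cite{src} give such a fully distributed law for heterogeneous linear agents. They reduce each output to an integrator and apply the PI algorithm of Kia, Cort\'es and Mart\'inez \cite{kia} with unit gains. Convergence is exponential on every connected undirected graph, for all strongly convex costs with Lipschitz gradients. They also remark that the law can be extended to directed graphs.

On weight-balanced digraphs, the standard guarantees for such laws need tuning. With unit gains, Theorem 1 of \cite{kia} requires the algebraic connectivity $\lambda_2$ to exceed an absolute constant. Gharesifard and Cort\'es \cite{gc} show that the flow of Wang and Elia \cite{we} can diverge on a digraph, and repair it with an extra gain. When that gain is fixed, their theorem covers Lipschitz constants of order $\lambda_2$. Passivity-based designs avoid $\lambda_2$ but use the strong convexity constants \cite{ifp}. None of these conditions disappears as the graph becomes undirected, so they do not tell us whether the fully distributed property survives a slight asymmetry.

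Related negative results concern particular laws or other questions. Tegling, Bamieh and Sandberg \cite{tbs} prove that standard second-order consensus with fixed gains becomes unstable on certain growing digraphs, including directed rings. Liang et al.\ \cite{liang} bound the iteration complexity of stochastic optimization on digraphs, for algorithms that may be tuned to the graph. We know of no earlier bound on the tolerable asymmetry that applies to protocols of every order.

This paper gives such a bound and shows that its order is attained. The test network is the ring $\mathcal R_{N,\delta}$, with weights $(1+\delta)/2$ in one direction and $(1-\delta)/2$ in the other. The contributions are the following.
\begin{itemize}
\item[1)] We give convergence conditions on balanced digraphs that become vacuous on undirected graphs. On $\mathcal R_{N,\delta}$, for strongly convex costs with $w$-Lipschitz gradients, the PI law converges if $\delta\le\sqrt2\pi^2N^{-2}/\sqrt{1+w/4}$. A fixed-gain law of the type in \cite{gc} converges if $w\le2(N^{-2}+\delta^{-2}N^{-4})$.

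\item[2)] Our main result is a converse for every fixed-gain linear protocol that uses the network only through its Laplacian and treats agents and coordinates alike (Definition \ref{def1}). The number of states and messages is arbitrary. In dimension $q\ge4$, convergence for all the above costs requires
$$\min\{w,1\}\le C(N^{-2}+\delta^{-2}N^{-4}),$$
with $C$ depending only on the protocol. Thus, for fixed $w$, no protocol in the class improves the margin of the law in \cite{src} on rings by more than a factor independent of $N$.

\item[3)] If the Lipschitz constant is unrestricted, as in \cite{src}, then for $q\ge4$ every protocol in the class fails on $\mathcal R_{N,\delta}$ for all large $N$ and all $\delta>0$.
\end{itemize}
The lower bounds use local Hessians that rotate along the ring. They couple the consensus mode to a single travelling wave. Costs with a common Hessian, which give the usual modal decoupling, cannot yield these bounds (Example \ref{ex2}).

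Section \ref{pre} collects the tools, and Section \ref{pro} defines the protocols and derives a frequency-domain test. Section \ref{mai} proves the four theorems. Section \ref{exa} contains two examples, and Section \ref{res} concludes.

\section{Preliminaries}\label{pre}

\subsection{Notations}
We write $\iota=\sqrt{-1}$ and $\C_+=\{s:\re s>0\}$. The all-one vector is $\one$, and $S^\dagger$ is the pseudoinverse of $S$. An $N\times N$ matrix acts on $\R^{Nq}$ through its Kronecker product with $I_q$. For $v\in\R^{Nq}$, $v\perp\one$ means that its $N$ blocks sum to zero. We often use Hurwitz's theorem: on a domain, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

\subsection{Graph Theory}
A digraph with weights $a_{ij}\ge0$ has the Laplacian $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. It is balanced if $\one^\top L=0$. For a strongly connected balanced digraph put
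$$S=\tfrac12(L+L^\top),\qquad J=\tfrac12(L-L^\top),\qquad\|v\|_S^2=v^\top Sv .$$
Then $S$ is the Laplacian of a connected undirected graph, and $J\one=0$. Let $\lambda_2$ be the smallest positive eigenvalue of $S$. Let $\tau=\|(S^\dagger)^{1/2}J(S^\dagger)^{1/2}\|$ be the sector constant of $L$, so that
\begin{equation}\label{sector}
|u^\top Jv|\le\tau\|u\|_S\|v\|_S\quad\text{for all }u,v .
\end{equation}
The graph is undirected exactly when $\tau=0$.

\begin{lemma}\label{lem1}
If $|a_{ij}-a_{ji}|\le\delta(a_{ij}+a_{ji})$ for all $i,j$, and $\bar d=\max_i\sum_ja_{ij}$, then $\tau\le\delta\sqrt{2\bar d/\lambda_2}$.
\end{lemma}
\begin{proof}
It suffices to consider $u\perp\one$ in (\ref{sector}). Since $J\one=0$, we have $u^\top Jv=\sum_{i\ne j}J_{ij}u_i(v_j-v_i)$, where $|J_{ij}|\le\delta|S_{ij}|$. The Cauchy--Schwarz inequality gives $|u^\top Jv|\le\delta\sqrt{2\bar d}\,\|u\|\|v\|_S$, and $\|u\|\le\|u\|_S/\sqrt{\lambda_2}$.
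\end{proof}

For $N\ge3$ and $0<\delta\le1$, the ring $\mathcal R_{N,\delta}$ has $a_{i,i-1}=(1+\delta)/2$ and $a_{i,i+1}=(1-\delta)/2$, with indices modulo $N$. For $\theta\in\frac{2\pi}N\mathbb Z$, the vector $(e^{\iota i\theta})_i$ is an eigenvector of $L$ with eigenvalue
\begin{equation}\label{eig}
\lambda(\theta)=1-\cos\theta+\iota\delta\sin\theta .
\end{equation}
These $N$ eigenvalues are distinct, and the nonzero ones satisfy $\tan\arg\lambda(\theta)=\delta\cot(\theta/2)$. Since $S$ and $J$ are circulant,
\begin{equation}\label{ring}
\lambda_2=2\sin^2(\pi/N),\qquad\tau=\delta\cot(\pi/N).
\end{equation}

\subsection{Newton Polygons}
Let $R=\sum R_{kl}s^k\lambda^l$ be a nonzero real polynomial. For $a\ge0$, give $s^k\lambda^l$ the weight $ka+l$, and set
$$o_R(a)=\min\{ka+l:R_{kl}\ne0\},\qquad R_a(z)=\sum_{ka+l=o_R(a)}R_{kl}z^k .$$
The function $o_R$ is concave. It has finitely many affine pieces, with integer slopes and intercepts. Its right and left slopes at $a>0$ are the lowest and highest powers in $R_a$. As $\lambda\to0$,
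\begin{equation}\label{blow}
\lambda^{-o_R(a)}R(z\lambda^a,\lambda)\to R_a(z)\quad\text{locally uniformly in }z.
\end{equation}

\begin{lemma}[Newton--Puiseux, see Chapter 2 of \cite{wall}]\label{lem2}
Suppose $R(\cdot,0)\not\equiv0$ and $R(0,\cdot)\not\equiv0$. The roots of $R(\cdot,\lambda)$ that tend to zero with $\lambda$, called small roots, are convergent series $\sum_bc_b\lambda^b$ with exponents in $\frac1d\mathbb N$ for some integer $d$. The substitution $c_b\mapsto c_be^{2\pi\iota b}$ maps small roots to small roots. There is a small root with leading term $c\lambda^a$, $a>0$, if and only if $c$ is a nonzero root of $R_a$. In particular, the leading exponents are exactly the corners of $o_R$ in $(0,\infty)$.
\end{lemma}

\section{Problem Formulation}\label{pro}

As in \cite{src}, agent $i$ obeys $\dot x_i=A_ix_i+B_iu_i$, $y_i=C_ix_i\in\R^q$. All outputs should converge to the minimizer $y^*$ of $\sum_if_i$.

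\begin{assumption}\label{as1}
The digraph is strongly connected and balanced.
\end{assumption}
\begin{assumption}\label{as2}
Each $f_i$ has a $w$-Lipschitz gradient and is $m$-strongly convex for some $m>0$.
\end{assumption}
\begin{assumption}\label{as3}
Each $C_iB_i$ has rank $q$.
\end{assumption}

Following \cite{src}, solve $C_iB_iK_{\alpha_i}=C_iA_i$ and $C_iB_iK_{\beta_i}=I_q$, and apply $u_i=-K_{\alpha_i}x_i+K_{\beta_i}v_i$. Then $\dot y_i=v_i$. We describe each law by the resulting output dynamics and, like \cite{src}, make no claim about the rest of $x_i$. Let $\nabla f(y)$ stack the gradients $\nabla f_i(y_i)$.

\begin{definition}\label{def1}
A \emph{linear protocol} consists of a square matrix $F(\lambda)$, a column $b(\lambda)$ and a row $c(\lambda)$ of real polynomials, independent of the graph and the costs. On a graph with Laplacian $L$, it runs
\begin{equation}\label{prot}
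\dot\zeta=F(L)\zeta-b(L)\nabla f(y),\qquad y=c(L)\zeta,
\end{equation}
where every entry is evaluated at $L\otimes I_q$.
\end{definition}

\begin{definition}\label{def2}
Let $0<w\le\infty$. A protocol \emph{tolerates} $(N,\delta,w)$ if, on $\mathcal R_{N,\delta}$ and from $\zeta(0)=0$, all outputs converge to $y^*$ whenever the $f_i$ are strongly convex quadratics whose Hessians have norm at most $w$.
\end{definition}

Definition \ref{def2} asks for no rate and for only one initial state, which strengthens the lower bounds. Write the transfer function of a protocol as
$$G(s,\lambda)=c(\lambda)(sI-F(\lambda))^{-1}b(\lambda)=\frac{Q(s,\lambda)}{P(s,\lambda)},$$
where $P,Q$ are coprime real polynomials, $P$ is monic in $s$, and $\deg_sQ<\deg_sP$. By coprimality, the set $\Lambda$ of those $\lambda$ for which $P(\cdot,\lambda)$ and $Q(\cdot,\lambda)$ share a root is finite.

\begin{lemma}\label{lem3}
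Let $q\ge4$, let the protocol tolerate $(N,\delta,w)$, and let $\lambda=\lambda(\theta)$ be an eigenvalue of $\mathcal R_{N,\delta}$.
\begin{itemize}
\item[(i)] $G(s,0)=\gamma s^{-k_0}(1+O(s))$ as $s\to0$, with $\gamma>0$ and an integer $k_0\ge1$. If $\lambda\ne0$, then $Q(0,\lambda)=0$.
\item[(ii)] If $\lambda\notin\Lambda$ and $0\le h<w$, then $(P+hQ)(\cdot,\lambda)$ has no zero in $\C_+$.
\item[(iii)] Let $s\in\C_+$ be a pole of neither $G(\cdot,0)$ nor $G(\cdot,\lambda)$. Then
\begin{equation}\label{test}
1+h_0G(s,0)+h_1G(s,\lambda)\ne0\quad\text{for }h_0,h_1\ge0,\ h_0+h_1<w .
\end{equation}
In particular, for $0<h<w$, the quotient
\begin{equation}\label{quot}
\Psi_h(s)=\frac{G(s,\lambda)+1/h}{G(s,0)+1/h}
\end{equation}
is not a negative real number.
\end{itemize}
\end{lemma}

\begin{proof}
Identify $\R^4$ with $\C^2$. Any further coordinates receive a separate quadratic cost centered at zero and stay at zero. The protocol has real coefficients and treats coordinates alike, so it acts complex-linearly.

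First take $f_i(y)=\frac h2\|y-(e^{\iota i\theta},0)\|^2$ with $0<h<w$. The solution has the form $y_i=(e^{\iota i\theta}\alpha(t),0)$, and the Laplace transform of $\alpha$ satisfies
$$s\hat\alpha(s)=\frac{hG(s,\lambda)}{1+hG(s,\lambda)}=\frac{hQ}{P+hQ}(s,\lambda).$$
Since $\alpha$ is bounded, $\hat\alpha$ has no pole in $\C_+$. This gives (ii) for $h>0$, and Hurwitz's theorem gives it for $h=0$. Moreover, $\alpha(t)$ tends to $1$ if $\lambda=0$ and to $0$ otherwise. The final value theorem now gives (i), apart from the sign of $\gamma$.

Next, for $0<m<w-h_0-h_1$ and $y=(y',y'')\in\C^2$, take
\begin{equation}\label{cost}
f_i(y)=\frac m2\|y\|^2+\frac12\Big|\sqrt{h_0}\,y'+\sqrt{h_1}\,e^{-\iota i\theta}y''-1\Big|^2 .
\end{equation}
The Hessian has eigenvalues $m$ and $m+h_0+h_1$. At $y_i=(\alpha,e^{\iota i\theta}\beta)$, the residual $r=\sqrt{h_0}\,\alpha+\sqrt{h_1}\,\beta-1$ is the same for all agents, and
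$$\nabla f_i(y_i)=\big(m\alpha+\sqrt{h_0}\,r,\ e^{\iota i\theta}(m\beta+\sqrt{h_1}\,r)\big).$$
So the solution keeps this form. With $G^m=G/(1+mG)$, we get $\hat\alpha=-\sqrt{h_0}\,G^m(s,0)\hat r$ and $\hat\beta=-\sqrt{h_1}\,G^m(s,\lambda)\hat r$. Hence
$$\big(1+h_0G^m(s,0)+h_1G^m(s,\lambda)\big)\,\hat r(s)=-1/s .$$
As $r$ is bounded, the first factor has no zero in $\C_+$. Let $m\to0$. Away from the poles, this factor converges to the function in (\ref{test}), which tends to $1$ at infinity. Hurwitz's theorem proves (\ref{test}).

If $\Psi_h(s)<0$, a convex combination of its numerator and denominator vanishes. This contradicts (\ref{test}) with $h_0+h_1=h$. Finally, $\gamma<0$ would contradict (\ref{test}) for $h_1=0$ and small real $s>0$.
\end{proof}

\begin{remark}
The pole and the zeros in (i) are the familiar conditions for exactness \cite{canon}, and (ii) is the gain-margin view of optimization algorithms \cite{wu}. Part (iii) carries the additional information needed here. It limits the phase difference between two different modes.
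\end{remark}

\section{Main Results}\label{mai}

\subsection{Attainable Margins}

The PI law of \cite{src,kia} is
\begin{equation}\label{pi}
\dot y=-\nabla f(y)-Ly-\eta,\qquad\dot\eta=Ly,\qquad\eta(0)=0 .
\end{equation}
It is a linear protocol with $G=s/(s^2+\lambda s+\lambda)$. In this subsection put $\bar y=\one\otimes y^*$, $\rho=y-\bar y$ and $g=\nabla f(y)-\nabla f(\bar y)$. Note that $\nabla f(\bar y)\perp\one$. Strong convexity and cocoercivity \cite[Theorem 2.1.5]{nes} give
\begin{equation}\label{coco}
\rho^\top g\ge m\|\rho\|^2,\qquad\rho^\top g\ge\|g\|^2/w .
\end{equation}

\begin{theorem}\label{th1}
Under Assumptions \ref{as1}--\ref{as3}, if $(1+w/4)\tau^2\le\lambda_2$, then (\ref{pi}) drives all outputs to $y^*$ exponentially from every $y(0)$. On $\mathcal R_{N,\delta}$, the condition holds if $\delta\le\sqrt2\pi^2N^{-2}/\sqrt{1+w/4}$.
\end{theorem}

\begin{proof}
Let $\sigma=\eta+\nabla f(\bar y)$. Then $\sigma\perp\one$, $\dot\rho=-g-L\rho-\sigma$ and $\dot\sigma=L\rho$. We use the Lyapunov function of \cite{kia,src}, built on $S$ in place of $L$:
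$$V=\frac{\xi-1}2\|\rho\|^2+\frac12\|\rho+\sigma\|^2+\frac\xi2\sigma^\top S^\dagger\sigma,\qquad\xi=\frac{4+w}2 .$$
Since $\sigma^\top S^\dagger S\rho=\sigma^\top\rho$,
$$\dot V=-\xi\rho^\top g-\sigma^\top g-\|\sigma\|^2-(\xi-1)\|\rho\|_S^2+\xi\sigma^\top S^\dagger J\rho .$$
By (\ref{sector}) and $\|S^\dagger\sigma\|_S\le\|\sigma\|/\sqrt{\lambda_2}$, the last two terms sum to at most
$$\frac{\xi^2\tau^2}{4(\xi-1)\lambda_2}\|\sigma\|^2\le\frac{4+w}{2(2+w)}\|\sigma\|^2 .$$
By (\ref{coco}), $-\frac{3+w}2\rho^\top g-\sigma^\top g\le\frac w{2(3+w)}\|\sigma\|^2$. Therefore
$$\dot V\le-\frac m2\|\rho\|^2-\frac{w}{2(2+w)(3+w)}\|\sigma\|^2 .$$
As $V$ is a positive definite quadratic form, it decays exponentially. The statement on rings follows from (\ref{ring}) and $\sin t\tan t\ge t^2$ for $0<t<\pi/2$.
\end{proof}

To obtain the best dependence on $w$ as well, let the agents also exchange their integral states:
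\begin{equation}\label{two}
\dot y=-\nabla f(y)-3Ly-2L\eta,\qquad\dot\eta=Ly,\qquad\eta(0)=0 .
\end{equation}
Up to scaling, this is the flow of \cite{gc} with a fixed gain. Here $G=s/((s+\lambda)(s+2\lambda))$.

\begin{theorem}\label{th2}
Under Assumptions \ref{as1}--\ref{as3}, if $27w<\lambda_2(8+\tau^{-2})$, then (\ref{two}) drives all outputs to $y^*$ exponentially from every $y(0)$. On $\mathcal R_{N,\delta}$, the condition holds if $w\le2(N^{-2}+\delta^{-2}N^{-4})$.
\end{theorem}

\begin{proof}
The matrix $L$ is invertible on $\one^\perp$, so there is $\bar\eta\perp\one$ with $2L\bar\eta=-\nabla f(\bar y)$. Put $\sigma=\eta-\bar\eta\perp\one$, $p=\rho+\sigma$ and $r=\rho+2\sigma$. Then $\dot p=-g-2Lp$ and $\dot r=-g-Lr$. Define
$$V_1=\tfrac12\|p\|^2+\tfrac12\|r\|^2,\qquad V_2=\tfrac12\|\rho\|^2+\|\sigma\|^2 .$$
Using $\|\sigma\|_S^2=\|r-p\|_S^2\le\frac32(2\|p\|_S^2+\|r\|_S^2)$ and (\ref{sector}), we find
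\begin{align*}
\dot V_1&=-(2\rho+3\sigma)^\top g-2\|p\|_S^2-\|r\|_S^2\le-(2\rho+3\sigma)^\top g-\tfrac23\|\sigma\|_S^2,\\
\dot V_2&=-\rho^\top g-3\|\rho\|_S^2+4\sigma^\top J\rho\le-\rho^\top g+\tfrac43\tau^2\|\sigma\|_S^2 .
\end{align*}
By hypothesis there is $\kappa\ge0$ with $4\kappa\tau^2\le1$ and $27w<4\lambda_2(2+\kappa)$. Choose $\kappa'<2+\kappa$ with $27w<4\lambda_2\kappa'$. Then (\ref{coco}) gives
$$\dot V_1+\kappa\dot V_2\le-(2+\kappa-\kappa')m\|\rho\|^2-\Big(\frac{\lambda_2}3-\frac{9w}{4\kappa'}\Big)\|\sigma\|^2,$$
and both coefficients are positive. So the positive definite form $V_1+\kappa V_2$ decays exponentially. On the ring, (\ref{ring}) gives $\lambda_2\ge8N^{-2}$ and $\tau^{-2}\ge8(\delta N)^{-2}$, and $64/27>2$.
\end{proof}

\begin{remark}
For $\tau=0$, both theorems allow every $w$, and Theorem \ref{th1} reduces to Theorem 1 of \cite{src}. For large $\tau$, Theorem \ref{th2} has the order $\lambda_2$ known from \cite{gc}. Its proof interpolates between Lyapunov functions of the two kinds used there. By Lemma \ref{lem1}, the PI law tolerates the relative asymmetry $\delta=\lambda_2/\sqrt{2\bar d(1+w/4)}$ on every graph satisfying Assumption \ref{as1}.
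\end{remark}

\subsection{The Limit for a Given Lipschitz Constant}

\begin{theorem}\label{th3}
Let $q\ge4$. For every linear protocol there is a constant $C$ such that every triple $(N,\delta,w)$ it tolerates satisfies
\begin{equation}\label{main}
\min\{w,1\}\le C\Big(\frac1{N^2}+\frac1{\delta^2N^4}\Big).
\end{equation}
Consequently $\delta\le C'N^{-2}$, where $C'$ depends only on the protocol and $w$.
\end{theorem}

We will argue along a sequence of tolerated triples with $N\to\infty$. The sequence index is omitted, and inequalities are meant for all sufficiently late terms. Lemma \ref{lem3}(i) gives $Q(0,\cdot)$ at least $N-1$ roots. So $Q(0,\cdot)\equiv0$, and $P(0,\cdot)\not\equiv0$ by coprimality. Define
$$\nu=o_P-o_Q,\qquad G_a=Q_a/P_a .$$
By (\ref{blow}), $|\lambda|^{-\nu(a)}$ is the size of $G$ at frequencies of order $|\lambda|^a$. The function $\nu$ is continuous, and its finitely many affine pieces have integer slopes and intercepts. Moreover,
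\begin{equation}\label{ends}
\nu(a)=k_0a\ \text{ for small }a\ge0,\qquad\nu(a)\to-\infty\ \text{ as }a\to\infty .
\end{equation}
Indeed, for small $a$ the lightest monomials are the lowest ones of $P(s,0)$ and $Q(s,0)$. For large $a$, $o_P$ is constant while $o_Q(a)\ge a$.

If the right slope of $\nu$ at $a>0$ is $-\mu$, then $G_a(z)\sim\gamma_az^\mu$ as $z\to0$. Here $\gamma_a\ne0$ is the ratio of the coefficients of the monomials of $Q$ and $P$ that are lightest just to the right of $a$. The next lemma limits how fast $\nu$ can fall.

\begin{lemma}\label{lem4}
Along such a sequence, let $\lambda=\varepsilon e^{-\iota\varphi}$ be nonzero eigenvalues with $\varepsilon\to0$ and $\varphi\to0$. Fix $a>0$, and suppose that $w=\infty$ or $\varepsilon^a+\varepsilon^{\nu(a)}=o(w)$. If the right slope of $\nu$ at $a$ is negative, then it equals $-1$, and $\gamma_a>0$.
\end{lemma}

\begin{proof}
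Let the slope be $-\mu$, where $\mu\ge1$. Fix $t_0,t_1\ge0$, and use (\ref{test}) with $s=z\varepsilon^a$, $h_0=t_0\varepsilon^{k_0a}$ and $h_1=t_1\varepsilon^{\nu(a)}$. The limit function is
$$1+t_0\gamma z^{-k_0}+t_1G_a(z).$$
It tends to $1$ or $\infty$ as $z\to0$, so by Hurwitz's theorem it has no zero at points $z\in\C_+$ with $P_a(z)\ne0$. At these points, $-1$ therefore lies outside the convex cone spanned by $z^{-k_0}$ and $G_a(z)$. Taking a small real $z$ gives $\gamma_a>0$.

Suppose $\mu\ge2$. Choose $\psi$ slightly larger than $\pi/(k_0+\mu)$, so that $\psi<\pi/2$, $k_0\psi<\pi$ and $\mu\psi<\pi$. For small $z$ of argument $\psi$, one generator has argument $-k_0\psi$ and the other has argument close to $\mu\psi$. Since $(k_0+\mu)\psi>\pi$, their cone contains $-1$, a contradiction.
\end{proof}

\begin{proof}[of Theorem \ref{th3}]
Suppose that no $C$ works. Replacing $w$ by $\min\{w,1\}$, we obtain a sequence of tolerated triples with
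\begin{equation}\label{contra}
w\le1,\qquad wN^2\to\infty,\qquad w\delta^2N^4\to\infty .
\end{equation}
In particular $N\to\infty$. After passing to a subsequence, $N\delta$ is bounded or tends to infinity. Nonzero eigenvalues that tend to zero eventually avoid the finite set $\Lambda$, so Lemma \ref{lem3}(ii) applies to them.

\medskip\noindent\textbf{Case A: $N\delta$ is bounded.}
Choose integers $n\to\infty$ so slowly that $n/N\to0$ and $w\delta^2N^4/n^4\to\infty$. Let $\lambda=\lambda(-2\pi n/N)=\varepsilon e^{-\iota\varphi}$. By (\ref{eig}), $\varphi\sim\delta N/(\pi n)$ and $\varepsilon\sim2\pi^2n^2/N^2$. Hence
\begin{equation}\label{scales}
\varepsilon\to0,\qquad0<\varphi\to0,\qquad\omega:=\sqrt{\varepsilon/w}=o(\varphi).
\end{equation}
In particular, $\sqrt\varepsilon=o(\varphi)$ and $\varepsilon=o(w)$.

\smallskip\emph{Step A1: the corners of $o_P$ are integers.}
Suppose a small root of $P$ has leading term $c\lambda^a$ with $a\notin\mathbb Z$. By Lemma \ref{lem2}, each $ce^{2\pi\iota la}$, $l\in\mathbb Z$, is also a leading coefficient. Since $P(\cdot,\lambda)$ has no root in $\C_+$ and $\varphi\to0$, all these numbers have nonpositive real part. They are equally spaced on a circle about zero. So there are exactly two of them, they are imaginary, and $a\in\frac12+\mathbb Z$. We may take $c=\iota|c|$.

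Apply the substitution of Lemma \ref{lem2} to this root $2l$ times, for $l=0,\dots,d-1$, and average the $d$ resulting roots. Only exponents in $\frac12\mathbb Z$ survive. The average is therefore $c\lambda^a+O(\varepsilon^{a+1/2})$, and its real part is
$$\varepsilon^a\big(|c|\sin a\varphi+O(\sqrt\varepsilon)\big)>0 .$$
One of the roots then lies in $\C_+$, contradicting Lemma \ref{lem3}(ii).

\smallskip\emph{Step A2: a normal form for $G$.}
By Step A1, $o_P$ is affine between consecutive nonnegative integers. Since $o_Q$ is concave, $\nu$ is convex on each such interval. From (\ref{ends}) we get $\nu(1)\ge k_0\ge1$, so there is a largest real $k\ge1$ with $\nu(k)=1$. The right slope at $k$ is negative, and $\varepsilon^k+\varepsilon=o(w)$. By Lemma \ref{lem4}, this slope is $-1$ and $\gamma_k>0$.

The intercept of that piece is an integer, so $k$ is an integer. Then $\nu(k+1)$ is an integer below $1$. A convex function on $[k,k+1]$ that starts at $1$ with slope $-1$ and ends at a nonpositive value equals $k+1-a$. Hence both $o_P$ and $o_Q$ are affine on $[k,k+1]$. In each of $P$ and $Q$, one monomial is therefore lightest on the whole interval.

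Introduce the variables
$$X=\lambda^{k+1}/s,\qquad Y=s/\lambda^k,\qquad\text{so that}\qquad s^i\lambda^l=X^{ik+l}\,Y^{i(k+1)+l}.$$
The exponents of $X$ and $Y$ are the weights at $a=k$ and $a=k+1$. In these variables, the lightest monomial of $P$ divides all other monomials of $P$, and likewise for $Q$. Since $\nu(k)=1$ and $\nu(k+1)=0$,
\begin{equation}\label{normal}
G(s,\lambda)=\frac{\gamma_k}X\big(1+O(|X|+|Y|)\big)\quad\text{as }X,Y\to0 .
\end{equation}

\smallskip\emph{Step A3: the phase difference reaches $\pi$.}
Take $s=\omega\varepsilon^ke^{\iota\psi}$ with $0\le\psi\le\pi/2$, and $h=w/2$. Then $|Y|=\omega$, $|X|=w\omega$ and $|s|\le w\omega$. By (\ref{normal}) and Lemma \ref{lem3}(i), uniformly in $\psi$,
$$G(s,\lambda)+\frac1h=\frac{\gamma_k}X\big(1+O(\omega)\big),\qquad G(s,0)+\frac1h=\frac{\gamma}{s^{k_0}}\big(1+O(\omega)\big).$$
So $\Psi_h(s)$ has the continuous argument
$$(k_0+1)\psi+(k+1)\varphi+O(\omega).$$
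By (\ref{scales}), this is below $\pi$ at $\psi=0$ and above $\pi$ at $\psi=\pi/2$. It equals $\pi$ for some $\psi\in(0,\pi/2)$, which contradicts Lemma \ref{lem3}(iii).

\medskip\noindent\textbf{Case B: $N\delta\to\infty$.}
We may assume that $\delta\to\delta_\infty\in[0,1]$.

\smallskip\emph{Step B1: every small root of $P$ has leading term $c\lambda$ with $c<0$.}
Fix $\varphi$ with $0<|\varphi|<\pi/2$. We claim that there are points $\lambda\to0$ with $\arg\lambda\to\varphi$ at which $P(\cdot,\lambda)$ has no root in $\C_+$.

If $\delta_\infty=0$, take $\lambda(\theta)$, where $\theta$ is a multiple of $2\pi/N$ nearest to $2\delta\cot\varphi$. If $\delta_\infty>0$, the eigenvalues outside $\Lambda$ accumulate at every point of the ellipse $1-\cos\theta+\iota\delta_\infty\sin\theta$. So $P(\cdot,\lambda)$ has no root in $\C_+$ for $\lambda$ on this ellipse. Let $s_j(\lambda)$ be the roots, counted with multiplicity. For each $t\ge0$, the sum $\sum_je^{ts_j(\lambda)}$ is entire in $\lambda$, and its modulus on the ellipse is at most $\deg_sP$. By the maximum principle, the same bound holds inside. Boundedness in $t$ then excludes roots in $\C_+$ at every interior $\lambda$. The interior contains an initial segment of the ray $\arg\lambda=\varphi$, which proves the claim.

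Every leading term $c\lambda^a$ therefore satisfies $\re(ce^{\iota a\varphi})\le0$ for all $|\varphi|<\pi/2$. This forces $a\le1$, and $c<0$ if $a=1$. If $a<1$, the distinct leading coefficients $ce^{2\pi\iota la}$ sum to zero. All the inequalities are then equalities, for every $\varphi$, which is impossible.

It follows that $o_P$ is linear on $[0,1]$ and constant on $[1,\infty)$. Thus $P_1$ has degree $o_P(1)$ and only negative roots. By (\ref{ends}) and convexity on $[0,1]$, the integer $\nu_1=\nu(1)$ is at least $1$. Also $Q_1(0)=0$ and $\deg Q_1\le o_Q(1)$. So the nonzero real rational function $G_1$ has only negative poles, and
\begin{equation}\label{G1}
G_1(0)=0,\qquad G_1(z)=O(z^{-\nu_1})\ \text{ as }z\to\infty .
\end{equation}

From now on let $\lambda=\lambda(2\pi/N)$, whose real part is $\lambda_2$. By (\ref{eig}) and (\ref{contra}),
$$\lambda/|\lambda|\to\iota,\qquad|\lambda|^2\le2\lambda_2,\qquad\lambda_2=o(|\lambda|),\qquad\lambda_2=o(w).$$

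\smallskip\emph{Step B2: $\nu_1=1$ is impossible.}
By (\ref{G1}), there is $z>0$ with $G_1'(z)>0$. Take $s=z\lambda\in\C_+$ and $h=T\lambda_2$ for a fixed $T>0$. The polynomial $P+hQ$ has no root in $\C_+$, so its logarithmic derivative has nonnegative real part there:
\begin{equation}\label{logder}
\re\frac{\partial_sP}P+\re\frac{h\,\partial_sG}{1+hG}\ge0\quad\text{at }(s,\lambda).
\end{equation}
We have $\partial_sP/P=\lambda^{-1}P_1'(z)/P_1(z)+O(1)$, where the coefficient of $\lambda^{-1}$ is real. Since $\re\lambda^{-1}=\lambda_2/|\lambda|^2\ge1/2$, the first term is at most $T_0\lambda_2/|\lambda|^2$, with $T_0$ independent of $T$. Further, $hG=O(\lambda_2/|\lambda|)\to0$ and $\partial_sG=\lambda^{-2}(G_1'(z)+o(1))$. So the second term equals $-T(G_1'(z)+o(1))\lambda_2/|\lambda|^2$. For $T>T_0/G_1'(z)$, this contradicts (\ref{logder}).

\smallskip\emph{Step B3: $\nu_1\ge2$ is impossible.}
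Fix $T>0$, and take $h=T|\lambda|^{\nu_1}=o(w)$. For $z$ in a compact subset of the open lower half-plane, $s=z\lambda$ eventually lies in $\C_+$. There $1+hG(z\lambda,\lambda)\to1+T\Phi(z)$, where $\Phi=\iota^{-\nu_1}G_1$. By Lemma \ref{lem3}(ii) and Hurwitz's theorem, $\Phi$ takes no negative real value in the lower half-plane.

Write $\Phi(z)\sim\beta z^{-l}$ at infinity, where $l\ge\nu_1\ge2$. Applying Hurwitz's theorem to $1+t^l\Phi(tz)$ as $t\to\infty$ shows that $\beta z^{-l}\ne-1$ in that half-plane. This requires $l=2$ and $\beta<0$. Hence $\nu_1=2$, and $\Phi=-G_1$ is real on $[0,\infty)$ and negative for large $z$. By (\ref{G1}), it attains a negative minimum over $[0,\infty)$ at some $z_0>0$. By the open mapping theorem, $\Phi$ takes slightly smaller real values near $z_0$, necessarily at nonreal points. By conjugate symmetry it takes them in the lower half-plane, a contradiction.

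\medskip
This proves (\ref{main}). For the last assertion put $C_1=2C/\min\{w,1\}$. By (\ref{main}), either $\delta N^2\le\sqrt{C_1}$, or $N^2\le C_1$ and hence $\delta N^2\le C_1$.
\end{proof}

\begin{remark}
By Theorem \ref{th2}, (\ref{main}) is sharp up to the constant for all $N$ and $\delta$. By Theorem \ref{th1}, the PI law has the optimal margin $\delta\asymp N^{-2}$ for each fixed $w$. The constant must depend on the protocol: replacing $L$ by a multiple of $L$ scales $\lambda_2$ and leaves $\tau$ unchanged.
\end{remark}

\subsection{The Limit without a Lipschitz Bound}

On undirected graphs, the gains in \cite{src} work for every $w$. On long rings this property has no margin at all.

\begin{theorem}\label{th4}
Let $q\ge4$. For every linear protocol there is $N_0$ such that no triple $(N,\delta,\infty)$ with $N\ge N_0$ and $0<\delta\le1$ is tolerated.
\end{theorem}

\begin{proof}
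Otherwise there is a sequence of tolerated triples $(N,\delta,\infty)$ with $N\to\infty$. Theorem \ref{th3} gives $\delta=O(N^{-2})$. So $\lambda=\lambda(-2\pi/N)=\varepsilon e^{-\iota\varphi}$ satisfies $\varepsilon\to0$ and $0<\varphi\to0$.

Lemma \ref{lem4} now applies at every $a>0$, so $\nu(a)+a$ is nondecreasing. By (\ref{ends}), for large $a$ we have $\nu(a)=l-a$ with an integer $l\ge1$, and $\gamma_a>0$. Thus $s$ divides $Q$ exactly once, and
$$D(\lambda):=\partial_sG(0,\lambda)=\gamma_a\lambda^{-l}E(\lambda),$$
where $E$ is real rational and $E(0)=1$. Since $E$ is real on the real axis, $\arg E(\lambda)=O(|\im\lambda|)=O(\varepsilon\varphi)$. Hence $\arg D(\lambda)=l\varphi+O(\varepsilon\varphi)$.

Fix one term of the sequence for which $P(0,\lambda)\ne0$ and $0<\arg D(\lambda)<\pi/2$. Take $s=re^{\iota\psi}$ and $h=r^{-2}$. As $r\to0$, the quotient (\ref{quot}) has argument
$$(k_0+1)\psi+\arg D(\lambda)+O(r),$$
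uniformly for $0\le\psi\le\pi/2$. For small $r$, this equals $\pi$ at some $\psi\in(0,\pi/2)$, contradicting Lemma \ref{lem3}(iii).
\end{proof}

\begin{remark}
Theorems \ref{th3} and \ref{th4} also hold in discrete time, with $\zeta(t+1)$ in place of $\dot\zeta$ in (\ref{prot}). Let the reduced transfer function be $\tilde Q/\tilde P$, with $\tilde P$ monic of degree $n$ in the shift variable. Substitute $(1+s)/(1-s)$ for that variable, and multiply both polynomials by $(1-s)^n$ to define $Q$ and $P$. Lemma \ref{lem3} then follows with $z$-transforms.

Monicity and strict properness were used in only two ways. They ensured that $P(\cdot,\lambda)$, $(P+hQ)(\cdot,\lambda)$ and the function in (\ref{test}) are not identically zero, which now follows from $P(1,\lambda)=2^n$ and $Q(1,\lambda)=0$. They also supplied the entire functions in Step B1, which are now the power sums of the roots of $\tilde P$. For an algorithm whose step size $\alpha$ only scales the gradients, (\ref{main}) holds with $\alpha w$ in place of $w$. So network-independent step sizes, such as those of \cite{nids}, are lost on these rings when $\delta N^2\to\infty$.
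\end{remark}

\section{Examples}\label{exa}

\begin{example}\label{ex1}
The constant in Theorem \ref{th1} is nearly exact on long rings when $w$ is small. The reciprocals of the roots of $s^2+\lambda s+\lambda$ are $-\frac12\pm\sqrt{\frac14-\frac1\lambda}$. One of them lies in $\C_+$ exactly when $(\im\lambda^{-1})^2>\re\lambda^{-1}$. For the eigenvalue $\lambda(2\pi/N)=\lambda_2(1+\iota\tau)$, this reads
$$(1-\lambda_2)\tau^2>\lambda_2 .$$
In that case Lemma \ref{lem3}(ii) shows that the PI law fails for every $w>0$, whereas Theorem \ref{th1} guarantees convergence when $(1+w/4)\tau^2\le\lambda_2$. For $N=100$, $q=4$ and $w=1$, the law converges for all admissible costs if $\delta\le0.00124$. It fails for some quadratic costs if $\delta\ge0.00140$.
\end{example}

\begin{example}\label{ex2}
The different Hessians in (\ref{cost}) are essential. Run (\ref{two}) on $\mathcal R_{N,\delta}$ with $\delta<\tan(\pi/N)$, and let all costs be quadratic with one common positive definite Hessian. For a Hessian eigenvalue $h$, the consensus mode decays at rate $h$. Every other mode has the characteristic polynomial
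$$(s+\lambda)(s+2\lambda)+hs,\qquad|\arg\lambda|<\pi/4 .$$
Zero is not a root. For $s\ne0$ with $\re s\ge0$, the argument of $(s+\lambda)(s+2\lambda)/s$ lies between $\arg s$ and $2\arg\lambda-\arg s$, hence in $(-\pi,\pi)$. So this quotient is not $-h$, and the mode is stable. With a common Hessian, (\ref{two}) thus tolerates an asymmetry of about $\pi/N$ for every $w$. With different Hessians and $q\ge4$, its margin on long rings drops to order $N^{-2}$ for fixed $w$, and to zero for unrestricted $w$.
\end{example}

\section{Results}\label{res}

For the linear protocols of Definition \ref{def1}, in dimension at least four and in the range $w\le1$, the best attainable Lipschitz constant on $\mathcal R_{N,\delta}$ has order $N^{-2}+\delta^{-2}N^{-4}$. For fixed $w$, the PI law of \cite{src} tolerates an asymmetry of order $N^{-2}$, and further states or messages cannot improve this order. Without a bound on $w$, long rings must be exactly symmetric.

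The lower bounds allow arbitrarily small strong convexity constants. They do not cover adaptive gains, gains tuned to the network, or protocols that process each link separately. The dimensions $q\le3$ remain open.

\begin{thebibliography}{99}
\bibitem{yang} T. Yang et al., A survey of distributed optimization, Annual Reviews in Control 47 (2019) 278--305.
\bibitem{src} L. Li, Y. Yu, X. Li, L. Xie, Exponential convergence of distributed optimization for heterogeneous linear multi-agent systems, arXiv:2101.04353 (2021).
\bibitem{kia} S.S. Kia, J. Cort\'es, S. Mart\'inez, Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication, Automatica 55 (2015) 254--264.
\bibitem{gc} B. Gharesifard, J. Cort\'es, Distributed continuous-time convex optimization on weight-balanced digraphs, IEEE Transactions on Automatic Control 59 (2014) 781--786.
\bibitem{we} J. Wang, N. Elia, Control approach to distributed optimization, Allerton Conference on Communication, Control, and Computing, 2010.
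\bibitem{ifp} M. Li, G. Chesi, Y. Hong, Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs, IEEE Transactions on Automatic Control 66 (2021) 4117--4131.
\bibitem{tbs} E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, Automatica 153 (2023), arXiv:2203.11708.
\bibitem{liang} L. Liang, X. Huang, R. Xin, K. Yuan, Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm, arXiv:2312.04928 (2023).
\bibitem{wall} C.T.C. Wall, Singular Points of Plane Curves, Cambridge University Press, 2004.
\bibitem{canon} A. Sundararajan, B. Van Scoy, L. Lessard, A canonical form for first-order distributed optimization algorithms, American Control Conference, 2019.
\bibitem{wu} W. Wu, J. Chen, M.R. Jovanovi\'c, T.T. Georgiou, Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm, arXiv:2409.19882 (2024).
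\bibitem{nes} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\bibitem{nids} Z. Li, W. Shi, M. Yan, A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates, IEEE Transactions on Signal Processing 67 (2019) 4494--4506.
\end{thebibliography}

\end{document}
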